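# The Second-Order Efficiency Bound for Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the term that follows the semiparametric efficiency bound in the minimax mean squared error for the average treatment effect (ATE) on a binary outcome. When the propensity score is known, this term equals, with constant one, the minimax risk of predicting a weighted combination of the two conditional means. The model may be any class that contains least favorable paths and satisfies moment conditions on its prediction risks. The proof is Bayesian: for general priors, the second-order term is the posterior variance of the bias term that double robust posterior corrections remove. When the propensity score is unknown, we obtain the exact order of the term over Hölder classes whose two smoothness indices sum to more than half the dimension. There are three regimes. The smoothness of the propensity score matters only while it is within half the dimension of the smoothness of the conditional mean.

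**Keywords:** Average treatment effects, second-order efficiency, minimax risk, nonparametric Bayesian inference, double robustness.

## 1 Introduction

This paper determines how closely any estimator of the ATE can approach the efficiency bound $V$ of Hahn (1998). We measure the gap by the excess risk $n\,\mathbb E(T-\tau)^2-V$. For a known propensity score $\pi$ and a general model for the conditional mean $m$, our main theorem gives
$$\text{minimax excess risk for the ATE}\ \sim\ \text{minimax prediction risk for }\mu,$$
where $\mu=(1-\pi)m(1,\cdot)+\pi m(0,\cdot)$. Estimating one number to second order is therefore exactly as hard as learning a function. The lower bound covers all estimators, biased or not, and remains valid when $\pi$ is unknown.

The question arises from Breunig, Liu and Yu (2025), henceforth BLY. Building on Ray and van der Vaart (2020), they adjust a prior along the least favorable direction and subtract an estimated bias term from each posterior draw. Their Bernstein–von Mises theorem makes this procedure first-order equivalent to every efficient estimator, including double machine learning (Chernozhukov et al., 2018). Yet such procedures differ substantially in their simulations. A first-order theory cannot rank them or say how much room for improvement remains.

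We show that the bias term of BLY contains the answer. Its scaled posterior variance is, to leading order, the Bayes prediction risk for $\mu$, and under an adjusted prior no estimator can avoid this cost. A leave-one-out Bayesian estimator attains it. The inequalities behind these statements hold for every prior and sample size, which lets us pass to minimax risks without identifying a least favorable prior. They also show that Hahn's bound is uniformly attainable if and only if $\mu$ is uniformly learnable. Robins and Ritov (1997) found the failure of uniform attainability in the unrestricted model.

For an unknown propensity score, Robins et al. (2009) and Liu et al. (2017) located the threshold for first-order efficiency over Hölder classes at $s_m+s_\pi=p/2$. We find the exact order of the excess risk everywhere above this threshold. Knowing the propensity score does not change Hahn's bound, but it improves the order of the next term precisely when $s_\pi<s_m+p/2$.

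Second-order minimax theory goes back to Levit (1980). The closest results are those of Golubev and Härdle (2000) for partially linear models and Dalalyan, Golubev and Tsybakov (2006) for a shift in Gaussian noise. They link the second-order term to a nonparametric problem over Sobolev ellipsoids, using linear smoothers and Gaussian priors. We need no such structure. Klaassen (1987) showed that efficient estimation entails consistent estimation of the influence function, and Godambe and Joshi (1965) gave a related variance bound for unbiased survey estimators.

For treatment effects, Ichimura and Linton (2005), Wager et al. (2016) and Rothe and Firpo (2019) analyze particular estimators. Liu, Mukherjee and Robins (2026) study the inadmissibility of double machine learning, and Sudijono, Dobriban and Tchetgen Tchetgen (2026) study minimax risk in finite-population experiments. Yang, Cheng and Dunson (2015) study second-order properties of semiparametric posteriors. To our knowledge, a second-order lower bound for the ATE with nonparametric covariate adjustment has not been available.

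## 2 Setup and Implementation

### 2.1 Setup

We observe i.i.d. copies $Z^{(n)}=(Z_1,\dots,Z_n)$ of $Z=(Y,D,X)$, where $Y$ and $D$ are binary. The law $P$ is described by the covariate distribution $F$, the propensity score $\pi(x)=P(D=1\mid X=x)$ and the conditional mean $m(d,x)=P(Y=1\mid D=d,X=x)$.

**Assumption 1.** Treatment is unconfounded given $X$. For a fixed $\kappa\in(0,1/4]$, the functions $\pi$ and $m$ take values in $[\kappa,1-\kappa]$. All covariate distributions are dominated by one $\sigma$-finite measure.

Write $\bar m=m(1,\cdot)-m(0,\cdot)$, so that the ATE is $\tau_P=\int\bar m\,dF$. Define
$$\gamma(d,x)=\frac d{\pi(x)}-\frac{1-d}{1-\pi(x)},\qquad \mu=(1-\pi)m(1,\cdot)+\pi m(0,\cdot),\qquad w=\frac1{\pi(1-\pi)} .$$
Since $\gamma m-\bar m=\gamma\mu$, the efficient influence function is
$$\widetilde\tau_P=\bar m+\gamma\,(y-m)-\tau_P=\gamma\,(y-\mu)-\tau_P. \tag{2.1}$$
Hahn's bound is $V_P=\mathbb E_P\widetilde\tau_P^{\,2}$. The excess risk of an estimator $T$ and its minimax value over a model $\mathcal P$ are
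$$\mathcal E_n(T,P)=n\,\mathbb E_P(T-\tau_P)^2-V_P,\qquad \mathcal R_n=\inf_T\sup_{P\in\mathcal P}\mathcal E_n(T,P).$$

Until Section 4, all laws share one known propensity score. Let $X$ be a further draw from $F$ and let $\mathbf m(x)=(m(0,x),m(1,x))$. The minimax prediction risks are
$$L_n=\inf_{\widehat\mu}\sup_{P\in\mathcal P}\mathbb E_P\big[w(X)(\widehat\mu(X)-\mu(X))^2\big],\qquad M_{n,j}=\inf_{\widehat{\mathbf m}}\sup_{P\in\mathcal P}\mathbb E_P|\widehat{\mathbf m}(X)-\mathbf m(X)|^j,$$
where $j\in\{2,3\}$ and the infima run over learners based on $Z^{(n)}$. Noninteger sample sizes are rounded down.

For a prior $\Pi$, we define $L_n^\Pi$ and $M_{n,j}^\Pi$ by replacing the supremum with the prior average. An expectation without a subscript then refers to the joint law in which $P\sim\Pi$ and the observations are i.i.d. from $P$.

### 2.2 A Leave-One-Out Bayesian Estimator

**Algorithm 1.** The inputs are the data, a prior $\Pi$ and an integer $2\le N\le n$.

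1. For each $i\le n$, compute the predictive mean
$$\widehat\mu_{-i}=\mathbb E[\mu(X_i)\mid X_i,\ (Z_l)_{l\le N,\,l\ne i}]. \tag{2.2}$$
2. Return $T_{\Pi,N}=n^{-1}\sum_{i=1}^n\gamma(D_i,X_i)(Y_i-\widehat\mu_{-i})$.

This is the leave-one-out adjustment of Wu and Gagnon-Bartsch (2018) with a Bayesian learner. It is unbiased under every $P$, whatever the prior. We take $N$ close to $n$. The freedom to choose it lets us avoid sample sizes at which the posterior changes abruptly.

## 3 Main Theoretical Results

### 3.1 Least Favorable Paths

Let $\Psi$ be the logistic function. Through each $P$ runs a path $P_\lambda$ with the same propensity score and
$$m_\lambda=\Psi\big(\Psi^{-1}(m)+\lambda\gamma\big),\qquad dF_\lambda\propto\exp\Big(\int_0^\lambda\bar m_t\,dt\Big)dF. \tag{3.1}$$
Its score at every $\lambda$ is $\widetilde\tau_{P_\lambda}$, and $(P_\lambda)_{\lambda'}=P_{\lambda+\lambda'}$.

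We call a prior *$h$-adjusted* if it is the law of $P_\lambda$, where $P$ follows an arbitrary prior and $\lambda$ is drawn independently from the density $q_h(\lambda)\propto(h^2-\lambda^2)^2$ on $[-h,h]$. The shift of $m$ is the prior adjustment used by Ray and van der Vaart and by BLY. The tilt of $F$ takes the place of their Bayesian bootstrap.

### 3.2 Assumptions for the Minimax Bound

**Assumption 2 (Paths).** There is $h_0>0$ such that, for every $P\in\mathcal P$, the set $\{\lambda:P_\lambda\in\mathcal P\}$ contains a closed interval of length $2h_0$ that includes zero.

**Assumption 3 (Prediction Risks).** (i) $nL_n\to\infty$, (ii) $M_{n,2}=O(L_{2n})$, and (iii) $M_{n,3}=o(L_n)$.

*Discussion of Assumptions:* Some condition like Assumption 2 is needed even for $V_P$ to be a lower bound. Any model meets it once arbitrarily short path segments of a common length are added.

Assumption 3(i) says that the model is nonparametric. Part (ii) says that the two conditional means can be learned at the same rate as $\mu$, and that doubling the sample does not change this rate. Part (iii) is a Lyapunov condition, which excludes prediction risk caused by errors of order one on rare events. For Hölder balls, $M_{n,3}$ has order $L_n^{3/2}$. Neither assumption involves convexity or linear approximation.

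### 3.3 A Second-Order Efficiency Theorem

Let $\mathbb P_n$ denote the sample average and $\mu_0$ the true value of $\mu$. In our notation, the bias term in Theorem 3.1 of BLY is $\mathbb P_n[\gamma(\mu_0-\mu)]$, with $\mu$ drawn from the posterior. Its scaled expected posterior variance is
$$B_n^\Pi=n\,\mathbb E\operatorname{Var}\big(\mathbb P_n[\gamma\mu]\mid Z^{(n)}\big).$$

**Theorem 3.1.** *Let Assumption 1 hold. There are constants $c,C>0$, depending only on $\kappa$, such that the following holds for every prior $\Pi$ and all $1\le k<n$, with $\delta_{n,k}=C(n/k)M^\Pi_{n-k-1,3}$.*

*(i) The variance of the bias term satisfies*
$$\max\big\{L^\Pi_{n+k}-\delta_{n,k},\ c(L^\Pi_{2n})^2\big\}\le B_n^\Pi\le L^\Pi_{n-k}+\delta_{n,k}.$$

*(ii) For some $N\in(n-k,n]$,*
$$\int\mathcal E_n(T_{\Pi,N},P)\,d\Pi(P)\le L^\Pi_{n-k}+\delta_{n,k}.$$

*(iii) If $\Pi$ is $h$-adjusted, then every estimator $T$ and every $t\in(0,1]$ satisfy*
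$$\int\mathcal E_n(T,P)\,d\Pi(P)\ge(1-t)B_n^\Pi-\frac{10}{tnh^2}.$$

Because the constants do not depend on the prior, Theorem 3.1 leads to a frequentist bound. This is our main result.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold.*

*(i) $\mathcal R_n\to0$ if and only if $L_n\to0$.*

*(ii) If Assumption 3 also holds, then for every $\eta\in(0,1)$,*
$$L_{(1+\eta)n}-o(L_n)\le\mathcal R_n\le L_{(1-\eta)n}+o(L_n). \tag{3.2}$$
*The upper bound is attained by an estimator that is unbiased on $\mathcal P$. If $L_n$ is regularly varying, then*
$$\inf_T\sup_{P\in\mathcal P}\big\{n\,\mathbb E_P(T-\tau_P)^2-V_P\big\}=(1+o(1))\,L_n .$$
*Without regular variation, the set of $n$ with $|\mathcal R_n/L_n-1|>\epsilon$ has logarithmic density zero for every $\epsilon>0$.*

The same calculation shows what the posterior correction does. With known $\gamma$ and any pilot estimator $\widehat\mu$, the corrected draw of BLY is $\check\tau=\tau_P-\mathbb P_n[\gamma(\widehat\mu-\mu)]$.

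**Corollary 3.1.** *Let Assumption 1 hold and let $\Pi$ be $h$-adjusted. Suppose that $L_n^\Pi$ is regularly varying, $nL_n^\Pi\to\infty$ and $M^\Pi_{n,3}=o(L_n^\Pi)$. Then*
$$n\,\mathbb E\operatorname{Var}(\tau_P\mid Z^{(n)})=\mathbb EV_P+(1+o(1))L_n^\Pi,\qquad n\,\mathbb E\operatorname{Var}(\check\tau\mid Z^{(n)})=\mathbb EV_P+O(n^{-1}).$$

**Remark 3.1 (Shorter intervals).** The ordinary posterior reports the cost of learning $\mu$. The corrected posterior omits it, although on average under the prior no point estimator escapes it. This suggests a reason why the correction shortens the intervals in the simulations of BLY. The corollary concerns variances and makes no claim about coverage at a fixed $P$.

**Remark 3.2 (Cross-fitting).** Consider augmented inverse probability weighting with known $\pi$ and $J$ equal folds. Its excess risk is the risk of its learner at sample size $n(1-1/J)$, plus covariances between folds. Suppose these covariances are uniformly $o(L_n)$ and $L_n$ is regularly varying with index $-b$. Then, whatever the learner, the worst-case excess risk exceeds the optimum in Theorem 3.2 by a factor of at least $(J/(J-1))^b+o(1)$.

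## 4 Unknown Propensity Scores under Hölder Smoothness

### 4.1 Asymptotic Results under Primitive Conditions

Let $\mathcal P(s_m,s_\pi)$ consist of the laws that satisfy Assumption 1 and the following conditions. The covariate has a density on $[0,1]^p$ with values in $[1/2,2]$, on which no smoothness is imposed. The functions $m(d,\cdot)$ and $\pi$ lie in Hölder balls with indices $s_m>0$ and $s_\pi>0$ and a fixed radius of at least one.

**Theorem 4.1.** *Let $s_m+s_\pi>p/2$. The minimax excess risk over $\mathcal P(s_m,s_\pi)$ satisfies*
$$\mathcal R_n\asymp\begin{cases}n^{-\frac{2s_m}{2s_m+p}}&\text{if } s_\pi\ge s_m+p/2,\\[3pt] n^{-\frac{2(s_m+s_\pi)-p}{2(s_m+s_\pi)+p}}&\text{if } |s_\pi-s_m|\le p/2,\\[3pt] n^{-\frac{2s_m-p}{2s_m}}&\text{if } s_\pi\le s_m-p/2.\end{cases}$$

**Remark 4.1 (Double robustness at second order).** The first rate is the one for a known propensity score. The two smoothness indices compensate for each other only in the middle regime. In the last regime, further roughness of $\pi$ costs nothing. The fine-scale part of $m$ is then so small that ignoring the matching part of $\gamma$ saves more variance than it adds squared bias.

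For example, let $s_m=s_\pi=p$. The optimal excess risk has order $n^{-3/5}$, compared with $n^{-2/3}$ for known $\pi$. The usual product-of-rates bound controls $n$ times the squared bias only at order $n^{-1/3}$.

Theorem 4.1 gives exact orders. We do not determine its constants.

### 4.2 Implementation Details

The rates are attained by a jackknifed piecewise logistic regression that does not estimate $\pi$. Divide $[0,1]^p$ into $K$ equal cubes $C_j$, and let $\xi\in[0,1]^p$ be the rescaled position of $X$ within its cube. Let $\phi(\xi)$ list the monomials of degree at most $\max(s_m,s_\pi)$. For a measure $\vartheta$ on triples $(y,d,\xi)$, let $\beta(\vartheta)=(\beta_0,\beta_1)$ maximize
$$\int\big\{y\,\phi^\top\beta_d-\log(1+e^{\phi^\top\beta_d})\big\}\,d\vartheta, \tag{4.1}$$
and put $g(\vartheta)=\int\{\Psi(\phi^\top\beta_1)-\Psi(\phi^\top\beta_0)\}\,d\vartheta$. The proof specifies a smooth cutoff of $g$ for degenerate samples.

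For a sample of size $r$, set
$$\widehat\vartheta_j=\frac Kr\sum_{i\le r}1\{X_i\in C_j\}\,\delta_{(Y_i,D_i,\xi_i)},\qquad\widehat\tau_r=\frac1K\sum_{j=1}^Kg(\widehat\vartheta_j).$$
Let $T_r$ be the average of $\widehat\tau_r$ over all subsamples of size $r$. Fix an integer $J\ge2$ and let $n_l=\lfloor n/l\rfloor$. The estimator is the generalized jackknife (Schucany, Gray and Owen, 1971)
$$T=\sum_{l=1}^{2J}c_lT_{n_l},\qquad\text{where }\sum_{l=1}^{2J}c_l\,(n/n_l)^j=1\{j=0\}\text{ for }0\le j<2J. \tag{4.2}$$
The weights are bounded for large $n$, since the nodes $n/n_l$ converge to distinct limits.

## Appendix A: Proofs of Main Results

Constants $c,C>0$ may change between occurrences. Write $\gamma_i=\gamma(D_i,X_i)$, $\mu_i=\mu(X_i)$ and $\Phi=\sum_{i\le n}\widetilde\tau_P(Z_i)$. By (2.1), every estimator satisfies
$$n(T-\tau_P)=\Phi+W,\qquad W=S_T+\sum_{i\le n}\gamma_i\mu_i, \tag{A.1}$$
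where $S_T=nT-\sum_{i\le n}\gamma_iY_i$ is a statistic when $\pi$ is known.

We have $\mathbb E_P[\gamma\mid X]=\mathbb E_P[\gamma\widetilde\tau_P\mid X]=0$ and $\mathbb E_P[\gamma^2\mid X]=w$. Hence, if each $r_i$ is a bounded function of $P$, $X_i$ and the other observations,
$$\mathbb E_P\sum_{i\le n}\gamma_ir_i=0,\qquad\mathbb E_P\Big[\Phi\sum_{i\le n}\gamma_ir_i\Big]=0. \tag{A.2}$$

We use the minimax theorem of Fan (1953). It allows minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and affine on a convex set in its second. By Assumption 1, estimators or learners with a fixed bound form a weak\* compact convex subset of an $L^\infty$ space. So do the bounded estimators that are unbiased on $\mathcal P$. Quadratic risks are convex and weak\* lower semicontinuous. The minimax risks below are therefore suprema of Bayes risks over finitely supported priors.

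**Proof of Theorem 3.1.** For any $N\ge2$, define $\widehat\mu_{-i}$ by (2.2), using additional observations if $N>n$. Put $r_i=\mu_i-\widehat\mu_{-i}$ and $U=\sum_{i\le n}\gamma_ir_i$. Then $\mathbb E[\gamma_i^2r_i^2]$ equals $L^\Pi_{N-1}$ for $i\le N$ and $L_N^\Pi$ for $i>N$. The numbers $G_j$ are defined in Appendix B.

*Upper bounds.* By Lemma B.1, some $N\in(n-k,n]$ has $G_{N-2}\le CM^\Pi_{n-k-1,3}/k$. For $T=T_{\Pi,N}$ we have $W=U$. By (A.2) and Lemma B.2(i),
$$\int\mathcal E_n(T_{\Pi,N},P)\,d\Pi=\mathbb EU^2/n\le L^\Pi_{N-1}+CnG_{N-2}.$$
This proves (ii). Since $U$ differs from $\sum\gamma_i\mu_i$ by a statistic, $B_n^\Pi\le\mathbb EU^2/n$, which gives the upper bound in (i).

*Lower bounds in (i).* Now choose $N\in(n,n+k]$ with $G_{N-2}\le CM^\Pi_{n-1,3}/k$, and take $R$ from Lemma B.2(ii). Conditioning on more observations reduces expected variance, so
$$nB_n^\Pi\ge\mathbb E\operatorname{Var}(U\mid Z^{(N)})=\mathbb EU^2-\mathbb E\big(\mathbb E[R\mid Z^{(N)}]\big)^2\ge nL^\Pi_{N-1}-CnM^\Pi_{N-1,3}-Cn^2G_{N-2}.$$
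This is the first lower bound.

For the second, choose $N\in(n,2n]$ with $G_{N-2}\le C/n$. Lemma B.2 gives $\mathbb E(U-R)^2\le Cn$ and $\mathbb E[U-R\mid Z^{(n)}]=0$. Moreover,
$$\mathbb E\Big[(U-R)\sum\gamma_i\mu_i\Big]=\sum\mathbb E[w(X_i)r_i\mu_i]=nL^\Pi_{N-1}.$$
The Cauchy–Schwarz inequality yields $(nL_{2n}^\Pi)^2\le Cn\cdot nB_n^\Pi$.

*Part (iii).* We retain the remainder in the van Trees argument (Gill and Levit, 1995). Truncation reduces risk, so assume $|T|\le1$. Let $s=q_h'(\lambda)/q_h(\lambda)$, for which $\mathbb Es^2=10/h^2$.

The variable $\Phi+s$ is the logarithmic derivative in $\lambda$ of the joint density of $\lambda$ and the data. That density vanishes at $\lambda=\pm h$, so
$$\mathbb E[\Phi+s\mid Z^{(n)}]=0. \tag{A.3}$$
Thus $\Phi+s$ is orthogonal to $S_T$. By (A.2), it is also orthogonal to $\sum\gamma_i\mu_i$. Hence $\mathbb E[\Phi W]=-\mathbb E[sW]$, and (A.1) gives
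$$n\int\mathcal E_n(T,P)\,d\Pi=\mathbb EW^2-2\,\mathbb E[sW]\ge(1-t)\,\mathbb EW^2-\mathbb Es^2/t.$$
Finally, $\mathbb EW^2\ge nB_n^\Pi$ because $S_T$ is a statistic. ∎

**Proof of Theorem 3.2.** For $h\le h_0$, let $\mathcal P_h$ be the set of $P$ such that $P_\lambda\in\mathcal P$ for all $|\lambda|\le h$. Define
$$\bar L_N=\inf_{\widehat\mu}\sup_{P\in\mathcal P_h}\int\mathbb E_{P_\lambda}\big[w(X)(\widehat\mu(X)-\mu_\lambda(X))^2\big]q_h(\lambda)\,d\lambda, \tag{A.4}$$
where $\widehat\mu$ uses $N$ observations. Clearly $\bar L_N\le L_N$. By the minimax theorem, $\bar L_N$ is the supremum of $L_N^\Pi$ over the $h$-adjustments $\Pi$ of finitely supported priors on $\mathcal P_h$. These adjusted priors are supported in $\mathcal P$. Theorem 3.1 therefore gives
$$\mathcal R_n\ge(1-t)\max\Big\{\bar L_{n+k}-C\frac nkM_{n-k-1,3},\ c\bar L_{2n}^2\Big\}-\frac{10}{tnh^2}. \tag{A.5}$$

*Part (i).* Suppose $L_n\to0$. Let $\widehat\mu_{i-1}$ be a minimax learner based on $Z^{(i-1)}$, and take $T=n^{-1}\sum\gamma_i(Y_i-\widehat\mu_{i-1}(X_i))$. Then $W$ is a sum of martingale differences, and (A.2) gives $\mathcal R_n\le n^{-1}\sum_{j<n}L_j\to0$. Also $\liminf\mathcal R_n\ge0$ by (A.5).

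Otherwise the nonincreasing sequence $L_n$ is bounded below by some $\epsilon>0$. Lemma B.3 with $N=2n$ and $k=n$ shows that $\bar L_{2n}\ge\epsilon/2$ for a small fixed $h$ and all large $n$. Then (A.5) gives $\liminf\mathcal R_n>0$.

*Part (ii).* Since $L_n\le CM_{n,2}$, Assumption 3 implies that for every fixed $b>0$,
$$L_{bn}\asymp M_{bn,2}\asymp L_n,\qquad M_{bn,3}=o(L_n).$$
Apply the minimax theorem to the unbiased estimators bounded by $1/\kappa$. This set contains every $T_{\Pi,N}$. By Theorem 3.1(ii), it contains an estimator whose excess risk is at most $L_{n-k}+C(n/k)M_{n-k-1,3}$ throughout $\mathcal P$. Taking $k=\lfloor\eta n\rfloor$ proves the upper bound.

For the lower bound, take $k=\lfloor\eta n/4\rfloor$ and $N=n+k$. For each sufficiently small fixed $h$, Lemma B.3 gives
$$\bar L_{n+k}\ge L_{(1+\eta)n}-C_\eta hL_n-C_\eta/n,$$
with $C_\eta$ independent of $h$. By (A.5) and $nL_n\to\infty$,
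$$\liminf_n\,(\mathcal R_n-L_{(1+\eta)n})/L_n\ge-t-C_\eta h.$$
Letting $t,h\to0$ proves (3.2). Under regular variation, letting $\eta\to0$ gives $\mathcal R_n\sim L_n$.

In general, monotonicity and $nL_n\to\infty$ give, for $\eta\le1/2$ and large $N$,
$$\int_1^N\log\frac{L_{(1-\eta)x}}{L_{(1+\eta)x}}\,\frac{dx}x\le\log\frac{1+\eta}{1-\eta}\,\log\frac{L_0}{L_{2N}}\le C\eta\log N.$$
By Markov's inequality and (3.2), the set where $|\mathcal R_n/L_n-1|>\epsilon$ has upper logarithmic density at most $C_\epsilon\eta$. Since $\eta$ is arbitrary, this density is zero. ∎

**Proof of Corollary 3.1.** The expected posterior variance of $\tau_P$ is the minimal Bayes risk. The first claim follows from Theorem 3.1 with $k=\lfloor\eta n\rfloor$, letting $n\to\infty$ and then $\eta,t\to0$.

For the second, (2.1) gives $\check\tau=\mathbb P_n[\gamma(Y-\widehat\mu)]-\Phi/n$. By (A.3),
$$n\,\mathbb E\operatorname{Var}(\check\tau\mid Z^{(n)})=\mathbb EV_P-n^{-1}\mathbb E\big(\mathbb E[s\mid Z^{(n)}]\big)^2,$$
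and the subtracted term is at most $10/(nh^2)$. ∎

**Proof of Theorem 4.1.** Let $s_*$ be the point of $[s_m-p/2,\,s_m+p/2]$ nearest to $s_\pi$, and put $a=p/(s_m+s_*+p/2)$. Then $a<1$, and the claimed rate is $n^{a-1}$. Write $v=m(1-m)$. Steps 1–3 prove the upper bound and Steps 4–5 the lower bound.

*Step 1: Smoothness of $g$.* Regard measures on $\{0,1\}^2\times[0,1]^p$ as elements of the Hilbert space $\mathbb H$ dual to four copies of the $L^2$-Sobolev space of order $p$. Point masses have bounded norm in $\mathbb H$. The means $\vartheta_j=\mathbb E_P\widehat\vartheta_j$ belong to the set $\mathcal K$ of measures with density in $[\kappa^2/2,2]$, which is compact in $\mathbb H$.

Uniformly on $\mathcal K$, the objective (4.1) is at most $-c|\beta|$, is bounded at $\beta=0$, and is strongly concave on bounded sets. Hence, for $\vartheta$ near $\mathcal K$, it has a unique maximizer in a large fixed ball, and this maximizer is interior. By the implicit function theorem, $g$ is smooth near $\mathcal K$.

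Multiply $g$ by a smooth cutoff that equals one near $\mathcal K$ and is supported in finitely many sufficiently small balls. The result, still called $g$, has bounded derivatives up to order $2J$ on $\mathbb H$.

*Step 2: The approximating functional.* On $C_j$, let $m_K(d,x)=\Psi(\phi(\xi)^\top\beta_d(\vartheta_j))$. Put $v_K=m_K(1-m_K)$ and $\tau_K=K^{-1}\sum_jg(\vartheta_j)=\mathbb E_P\bar m_K$. Let $\gamma_K$ be the projection of $\gamma$ in $L^2(v_K\,dP)$ onto the functions that lie in the span of $\phi$ for each cube and arm. Differentiating the score equation of (4.1) gives, for $x\in C_j$,
$$\psi(z):=g'(\vartheta_j)\,\delta_{(y,d,\xi)}=\bar m_K(x)+\gamma_K(d,x)(y-m_K(d,x)).$$

Let $\Delta=K^{-s_m/p}$ and $\Gamma=\|\gamma_K-\gamma\|_{L^2(P)}$. The score at a Taylor polynomial of $\Psi^{-1}(m)$ is $O(\Delta)$, so strong concavity gives $\|m_K-m\|_\infty\le C\Delta$. The projection has fixed dimension on each cube, with weights bounded above and below. Hence $\|\gamma_K\|_\infty\le C$ and $\Gamma\le CK^{-s_\pi/p}$. The score equation also gives $\mathbb E_P[\gamma_K(m_K-m)]=0$, so
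$$|\tau_K-\tau_P|=|\mathbb E_P[(\gamma-\gamma_K)(m_K-m)]|\le C\Delta\Gamma. \tag{A.6}$$

Next, decompose
$$\psi=\gamma_K(y-m)+\bar m+\{\gamma(m-m_K)-\bar m+\bar m_K\}+(\gamma_K-\gamma)(m-m_K).$$
The first term is uncorrelated with the others. The term in braces is $O(\Delta)$ and is centered given $X$. The last term has norm $O(\Delta\Gamma)$. By the projection property,
$$\mathbb E_P[(\gamma_K^2-\gamma^2)v]=-\mathbb E_P[v_K(\gamma_K-\gamma)^2]+\mathbb E_P[(\gamma_K^2-\gamma^2)(v-v_K)]\le-c\Gamma^2+C\Delta\Gamma.$$
Since $V_P=\mathbb E_P[\gamma^2v]+\operatorname{Var}_P\bar m$, Young's inequality yields
$$\operatorname{Var}_P\psi\le V_P-c\Gamma^2+C\Delta^2. \tag{A.7}$$

*Step 3: Bias and variance of (4.2).* Rosenthal's inequality for independent centered Hilbert-valued variables (Pinelis, 1994) states that
$$\mathbb E\Big\|\sum\zeta_i\Big\|^{2J}\le C\Big\{\Big(\sum\mathbb E\|\zeta_i\|^2\Big)^J+\sum\mathbb E\|\zeta_i\|^{2J}\Big\}.$$
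For $K\le r$, it gives $\mathbb E_P\|\widehat\vartheta_j-\vartheta_j\|^{2J}\le C(K/r)^J$.

Expand $g$ at $\vartheta_j$ to order $2J-1$. The expectation of each nonconstant Taylor term is a polynomial in $1/r$ of degree below $2J$, with no constant term. The weights in (4.2) annihilate these polynomials. Thus $|\mathbb E_PT-\tau_K|\le C(K/n)^J$.

For the variance, let superscripts indicate observations omitted from the sums $\widehat\vartheta_j$, with the factor $K/r$ unchanged. Taylor expansion of $g$ and then of $g'$ gives, uniformly in $z$ with $x\in C_j$,
$$r\,\mathbb E_P[\widehat\tau_r-\widehat\tau_r^{(1)}\mid Z_1=z]=\mathbb E_P\,g'(\widehat\vartheta_j^{(1)})\,\delta_{(y,d,\xi)}+O(K/r)=\psi(z)+O(K/r).$$
The linear term in the Hoeffding decomposition of $T$ is therefore the centered sample average of a function $\psi+O(K/n)$.

The variance of the higher Hoeffding terms of $\widehat\tau_r$ is at most
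$$\binom r2\,\mathbb E_P\big(\widehat\tau_r-\widehat\tau_r^{(1)}-\widehat\tau_r^{(2)}+\widehat\tau_r^{(1,2)}\big)^2,$$
because this double difference retains every component that involves both $Z_1$ and $Z_2$. The double difference is $O(K/r^2)$. It vanishes unless $X_1$ and $X_2$ share a cube, which has probability $O(1/K)$. The display is thus $O(K/r^2)$, and averaging over subsamples cannot increase this variance. Hence $n\operatorname{Var}_PT\le\operatorname{Var}_P\psi+CK/n$.

Together with (A.6) and (A.7), this gives
$$\mathcal E_n(T,P)\le C\{K/n+\Delta^2+n(K/n)^{2J}\}+(Cn\Delta^2-c)\Gamma^2.$$
Take $K\asymp n^a$ and $J$ large. The expression in braces is $O(K/n)$. If $s_\pi\ge s_m-p/2$, then $s_\pi\ge s_*$ and $n\Delta^2\Gamma^2\le CnK^{-2(s_m+s_*)/p}=O(K/n)$. Otherwise $a=p/(2s_m)$, and taking $K$ to be a large multiple of $n^a$ makes $Cn\Delta^2-c$ negative. This proves the upper bound.

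*Step 4: Lower bound for $s_\pi\ge s_m+p/2$.* Take $\pi=1/2$, $F$ uniform, and $m(d,\cdot)-1/2$ in a small Hölder ball. Add the paths (3.1) for $|\lambda|\le h_0$, with $h_0$ small. The resulting class lies in $\mathcal P(s_m,s_\pi)$ and satisfies Assumption 2.

For Hölder regression with design density bounded above and below, the minimax risk under the $j$th power of the $L^j$ norm has order $n^{-js_m/(2s_m+p)}$ (Stone, 1982; Tsybakov, 2009). This bounds $M_{n,j}$ from above. Restricting to $m(0,\cdot)=m(1,\cdot)$ bounds $L_n$ from below. Thus Assumption 3 holds with $L_n\asymp n^{-2s_m/(2s_m+p)}$, and Theorem 3.2 applies.

*Step 5: Lower bound for $s_\pi<s_m+p/2$.* We combine the van Trees argument with correlated perturbations of the kind used by Robins et al. (2009). Let $H$ be smooth and supported inside $[0,1]^p$, with $\int H=0$ and $\int H^2=1$. Draw independent uniform signs $\chi,\omega_1,\dots,\omega_K$ and an independent $\lambda\sim q_{1/8}$. On $C_j$, put
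$$A_0(x)=\zeta\omega_jH(\xi),\qquad A_1(x)=\chi\theta\omega_jH(\xi).$$
Define the covariate density and the nuisance functions by
$$f=1+\tfrac12A_0,\qquad\pi=\frac1{2+A_0},\qquad m(1,\cdot)=\tfrac12+\lambda+A_1,\qquad m(0,\cdot)=\tfrac12-\lambda.$$
These laws belong to the model if $\zeta\le c_0K^{-s_\pi/p}$ and $\theta\le c_0K^{-s_m/p}$ for a small $c_0$. Let $v_\lambda=1/4-\lambda^2$. Terms linear in $A_0$ or $A_1$ integrate to zero, so
$$\tau_P=2\lambda+\tfrac12\chi\zeta\theta,\qquad V_P=4v_\lambda+O(\zeta^2+\theta^2).$$

We first show that $\chi$ is hard to learn. Fix $\lambda$. Each observation falls in each cube and arm with probability $1/(2K)$, whatever the signs. Condition on these labels, and let $N_{jd}$ be the counts.

In cube $j$, the control data have a density $p_{0,\omega_j}$ and the treated data a density $p_{1,\chi\omega_j}$. Write $p_{d,\pm}=\bar p_d(1\pm a_d)$. Averaging over $\omega_j$ gives the joint density $\bar p_0\bar p_1(1+\chi a_0a_1)$. The squared Hellinger distance between its two versions is at most $2\int a_0^2\bar p_0\int a_1^2\bar p_1$. Moreover,
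$$\int a_d^2\,\bar p_d\le\int\big(\sqrt{p_{d,+}}-\sqrt{p_{d,-}}\big)^2,$$
which is at most $CN_{j0}\zeta^2$ for $d=0$ and $CN_{j1}\theta^2$ for $d=1$.

Sum over the conditionally independent cubes and use $\mathbb EN_{j0}N_{j1}\le n^2/K^2$. The squared Hellinger distance between the laws of the sample given $\chi=1$ and $\chi=-1$ is at most $Cn^2\zeta^2\theta^2/K$. If $\zeta\theta=c_1\sqrt K/n$ with $c_1$ small, their total variation distance is at most $1/2$. Every statistic $S$ then satisfies
$$\mathbb E(S-\tfrac12n\chi\zeta\theta)^2\ge n^2\zeta^2\theta^2/8. \tag{A.8}$$

Next, let $|T|\le1$ and define
$$\Phi^*=2v_\lambda\sum_{i\le n}\frac{(2D_i-1)(Y_i-m(D_i,X_i))}{v(D_i,X_i)},\qquad s^*=\frac{(2v_\lambda q_{1/8})'}{q_{1/8}}.$$
Here $\Phi^*$ is $2v_\lambda$ times the score for $\lambda$. Integration by parts gives $\mathbb E[n(T-\tau_P)(\Phi^*+s^*)]=4n\,\mathbb Ev_\lambda$. Also $\mathbb E(\Phi^*+s^*)^2=4n\,\mathbb Ev_\lambda+O(n\theta^2+1)$. Therefore
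$$n^2\,\mathbb E(T-\tau_P)^2=4n\,\mathbb Ev_\lambda+\mathbb E\{n(T-\tau_P)-\Phi^*-s^*\}^2+O(n\theta^2+1).$$

The variable $\Phi^*$ differs from $\sum_i(2D_i-1)(2Y_i-1)-2n\lambda$ by a sum of conditionally independent centered terms of size $O(\theta)$. The expression in braces thus equals $S-n\chi\zeta\theta/2$ for a statistic $S$, up to an error with second moment $O(n\theta^2+1)$. By (A.8),
$$\mathcal R_n\ge cn\zeta^2\theta^2-C(\zeta^2+\theta^2+n^{-1}). \tag{A.9}$$

Choose $K\sim\epsilon n^a$ with $\epsilon<1$, $\theta=c_0K^{-s_m/p}$ and $\zeta=c_1\sqrt K/(n\theta)$, where $c_1\le c_0^2$. Since $s_*\ge s_\pi$, the constraint on $\zeta$ holds. Since $a>p/(2s_m+p)$, we have $n\zeta^2\to\infty$. Since $a\le p/(2s_m)$, a small $\epsilon$ makes $n\theta^2$ eventually exceed any prescribed constant. The first term of (A.9) then dominates, and it has order $K/n$. ∎

## Appendix B: Key Lemmas

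Constants in this appendix depend only on $\kappa$. Fix a prior and let $X$ be an additional covariate draw. Define
$$\mathcal F_j=\sigma(X,Z^{(j)}),\qquad\mathcal F_j'=\sigma(X,Z^{(j)},X_{j+1}).$$
Let $\sigma^2(\mathcal F)$ be the trace of the conditional covariance of $\mathbf m(X)$ given $\mathcal F$, and set
$$G_j=\mathbb E\Big[\sigma(\mathcal F_j')\,\big|\mathbb E[\mathbf m(X)\mid\mathcal F_{j+1}]-\mathbb E[\mathbf m(X)\mid\mathcal F_j']\big|^2\Big].$$
The first lemma lets us select a sample size at which $G_j$ is small. This device is related to the pinning argument of Montanari (2008).

**Lemma B.1.** *For every $l\ge0$, $\sum_{j\ge l}G_j\le3^{3/2}M^\Pi_{l,3}$.*

*Proof.* Enumerate $\mathcal F_l\subset\mathcal F_l'\subset\mathcal F_{l+1}\subset\cdots$ as $(\mathcal H_i)_{i\ge0}$. Let $d_i=\mathbb E[\mathbf m(X)\mid\mathcal H_{i+1}]-\mathbb E[\mathbf m(X)\mid\mathcal H_i]$ and $A_i=\max_{j\le i}\sigma(\mathcal H_j)$, with $A_{-1}=0$. Orthogonality of martingale differences gives
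$$\sum_{j\ge l}G_j\le\mathbb E\sum_i(A_i-A_{i-1})\sum_{j\ge i}|d_j|^2\le\mathbb E\sum_i(A_i-A_{i-1})\,\sigma^2(\mathcal H_i)\le\mathbb EA_\infty^3.$$
Every $\mathcal F_l$-measurable predictor $\widetilde{\mathbf m}$ satisfies $\sigma^2(\mathcal H_i)\le\mathbb E[|\mathbf m(X)-\widetilde{\mathbf m}|^2\mid\mathcal H_i]$. Doob's maximal inequality with exponent $3/2$ completes the proof. ∎

**Lemma B.2.** *Let $N\ge2$, $r_i=\mu_i-\widehat\mu_{-i}$ and $U=\sum_{i\le n}\gamma_ir_i$.*

*(i) For $i\ne j$, $|\mathbb E[\gamma_ir_i\gamma_jr_j]|\le CG_{N-2}$.*

*(ii) If $N\ge n$, there is a random variable $R$ such that*
$$\mathbb E[U-R\mid Z^{(N)}]=0,\qquad\mathbb E\Big[R\sum_{i\le n}\gamma_i\mu_i\Big]=0,\qquad\mathbb ER^2\le CnM^\Pi_{N-1,3}+Cn^2G_{N-2}.$$

*Proof.* (i) If $i>N$, neither residual involves $D_i$, and the expectation is zero. By exchangeability, it remains to treat $(i,j)=(1,2)$. Let $\mathcal G=\sigma(X_1,X_2,Z_3,\dots,Z_N)$ and put
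$$d_1=\mathbb E[\mathbf m(X_1)\mid\mathcal G,D_2,Y_2]-\mathbb E[\mathbf m(X_1)\mid\mathcal G],\qquad\delta_1=\widehat\mu_{-1}-\mathbb E[\mu_1\mid\mathcal G].$$
Let $\sigma_1^2$ be the trace of the covariance of $\mathbf m(X_1)$ given $\mathcal G$. Define $d_2,\delta_2,\sigma_2$ symmetrically. Then $|\delta_i|\le|d_i|$ and $\mathbb E[\sigma_i|d_i|^2]=G_{N-2}$.

Write $r_i=(\mu_i-\mathbb E[\mu_i\mid\mathcal G])-\delta_i$ and expand the product. Three of the four terms vanish on integrating over $D_1$ or $D_2$, which leaves
$$\mathbb E[\gamma_1r_1\gamma_2r_2]=\mathbb E[\gamma_1\gamma_2\delta_1\delta_2].$$

Now condition on $(\mathcal G,D_1,D_2)$. Because $\pi$ is known, the two treatments add no information about $P$. Thus $\delta_1$ is a centered affine function of the binary variable $Y_2$, and $\delta_2$ is a centered affine function of $Y_1$.

Both outcomes have conditional variance at least $\kappa(1-\kappa)$. Their conditional covariance is that of $m(D_1,X_1)$ and $m(D_2,X_2)$. Their correlation is therefore at most $C\min(\sigma_1,\sigma_2)$ in absolute value. It follows that
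$$|\mathbb E[\gamma_1\gamma_2\delta_1\delta_2]|\le C\,\mathbb E[\sigma_1\delta_1^2+\sigma_2\delta_2^2]\le CG_{N-2}.$$

(ii) Write $m_i=m(D_i,X_i)$ and $\varepsilon_i=Y_i-m_i$. Let $\widehat m_{-i}$ be the conditional mean of $m_i$ given all components of $Z^{(N)}$ except $Y_i$. Define
$$u_i=\frac{\gamma_ir_i(m_i-\widehat m_{-i})}{m_i(1-m_i)},\qquad R=\sum_{i\le n}u_i\varepsilon_i.$$
Checking both values of $Y_i$ shows that
$$\gamma_ir_i-u_i\varepsilon_i=\gamma_ir_i\,\frac{\widehat m_{-i}^{Y_i}(1-\widehat m_{-i})^{1-Y_i}}{m_i^{Y_i}(1-m_i)^{1-Y_i}}.$$
By Bayes' rule, the ratio converts the full posterior into the posterior without $Y_i$, under which $r_i$ has mean zero. This proves the first identity. The second follows by integrating over $Y_i$ given $P$, since $u_i$ does not involve $Y_i$.

The diagonal terms of $\mathbb ER^2$ are each at most $C\,\mathbb E|\mathbf m(X)-\mathbb E[\mathbf m(X)\mid\mathcal F_{N-1}]|^4$. This is at most $CM^\Pi_{N-1,3}$, because $\mathbf m$ is bounded and conditional expectation is within a factor of two of the best $L^3$ approximation.

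For an off-diagonal term, obtain $u_1^0$ and $u_2^0$ by replacing the leave-one-out predictions of $\mathbf m(X_i)$ with $\mathbb E[\mathbf m(X_i)\mid\mathcal G]$. These variables involve neither $Y_1$ nor $Y_2$, so
$$|\mathbb E[u_1\varepsilon_1u_2\varepsilon_2]|=|\mathbb E[(u_1-u_1^0)(u_2-u_2^0)\varepsilon_1\varepsilon_2]|\le\mathbb E(u_1-u_1^0)^2.$$
With $e=\mathbf m(X_1)-\mathbb E[\mathbf m(X_1)\mid\mathcal G]$, we have $|u_1-u_1^0|\le C|d_1|(|e|+|d_1|)$. Observing $(D_2,Y_2)$ multiplies the posterior density by at most $1/\kappa$. Hence
$$|d_1|^2\le\mathbb E[|e|^2\mid\mathcal G,D_2,Y_2]\le\sigma_1^2/\kappa.$$
Therefore $\mathbb E(u_1-u_1^0)^2\le C\,\mathbb E[\sigma_1^2|d_1|^2]\le CG_{N-2}$. ∎

The last lemma shows that averaging along short least favorable paths does not make prediction easier. The difficulty is that the paths depend on the unknown $m$, so data from $P_\lambda$ cannot be simulated directly from data drawn under $P$. We aggregate over all possible simulations instead.

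**Lemma B.3.** *Let Assumptions 1 and 2 hold. For $1\le k\le N$ and $h\le\min(h_0,ck/N)$, the risk (A.4) satisfies*
$$L_{N+3k}\le(1+Ch)\bar L_N+C\frac{hN}kM_{k,2}+\frac Ck.$$

*Proof.* Let $\widehat\mu$, with values in $[0,1]$, attain (A.4). We construct a learner from $N+3k$ observations drawn under any $P\in\mathcal P$. Use the first $k$ to compute a pilot $\widetilde{\mathbf m}$ with values in $[\kappa,1-\kappa]^2$ and quadratic risk at most $M_{k,2}$.

*Editing the sample.* Let $|\lambda|\le2h$ and $\epsilon=C_0h$. Let $p_\lambda(y\mid d,x)$ be the Bernoulli probability with mean $m_\lambda(d,x)$, and put $E_\lambda=\exp(\int_0^\lambda\bar m_t\,dt)$. Define
$$Q(y)=\tfrac12p_0(y)+\frac{1-\epsilon/2}\epsilon\{E_\lambda p_\lambda(y)-p_0(y)\},\qquad Q(\text{delete})=1-Q(0)-Q(1).$$
At each $(d,x)$, these quantities depend on $P$ only through $\mathbf m(x)$. The expression in braces and its gradient in $\mathbf m(x)$ are $O(h)$. For large $C_0$, all three probabilities are therefore at least $\kappa/4$ and are uniformly Lipschitz in $\mathbf m(x)$. Choose $c$ so that $\epsilon\le k/(4N)$.

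Edit each of the next $N+k$ observations independently. Keep it with probability $1-\epsilon$, replace its outcome by $y$ with probability $\epsilon Q(y)$, and otherwise delete it. Since
$$(1-\epsilon)p_0(y)+\epsilon Q(y)=(1-\epsilon/2)E_\lambda p_\lambda(y),$$
the surviving observations are i.i.d. from $P_\lambda$, given which ones survive. The number of deletions has mean and variance at most $k/2$. Hence at least $N$ observations survive, except with probability at most $2/k$.

For each $\lambda$ and each list $I$ of editing instructions, define a candidate predictor $f_{\lambda,I}$. Apply $\widehat\mu$ to the first $N$ survivors, subtract the value of $\mu_\lambda-\mu$ computed from the pilot, and truncate to $[0,1]$. If too few survive, use the constant $1/2$. Every candidate is a function of the observed data.

*A good distribution over candidates.* By Assumption 2, some $|\lambda_0|\le h$ has $P_{\lambda_0}\in\mathcal P_h$. Let $\rho$ draw $\lambda$ from $q_h(\cdot-\lambda_0)$ and then draw $I$ by the rule above, using the true $\mathbf m$. The function $\mu_\lambda-\mu$ is $Ch$-Lipschitz in $\mathbf m$, and $dF/dF_\lambda\le e^{4h}$. Using $(x+y)^2\le(1+h)x^2+(1+h^{-1})y^2$, we obtain
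$$\mathbb E_P\iint w(f_{\lambda,I}-\mu)^2\,dF\,d\rho\le(1+Ch)\bar L_N+ChM_{k,2}+C/k. \tag{B.1}$$

Although $\rho$ is unknown, it is close to a known law $\nu$. Let $\nu$ draw $\lambda$ uniformly on $[-2h,2h]$ and draw $I$ using $\widetilde{\mathbf m}$ in $Q$. The lower bound and the Lipschitz property of $Q$ give
$$\mathbb E_P\,\mathrm{KL}(\rho\,\|\,\nu)\le C+ChNM_{k,2}. \tag{B.2}$$

*Aggregation.* On the last $k$ observations, use the loss $\ell(f,Z)=\gamma^2(Y-f(X))^2$, as in Rubin and van der Laan (2008). Since $\mathbb E_P[\gamma^2(Y-\mu)\mid X]=0$,
$$\mathbb E_P[\ell(f,Z)-\ell(\mu,Z)]=\int w(f-\mu)^2\,dF.$$
For $b=\kappa^2/2$, the function $\exp(-b\ell)$ is concave in $f(X)\in[0,1]$. We apply the progressive mixture rule (Catoni, 2004). Let $\widehat f_i$ be the mean candidate under weights proportional to $\exp\{-b\sum_{j<i}\ell(f,Z_j)\}\,d\nu$, where the indices run over this last sample. Concavity, telescoping and the Gibbs variational inequality give
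$$\sum_i\ell(\widehat f_i,Z_i)\le-\frac1b\log\int e^{-b\sum_i\ell(f,Z_i)}\,d\nu\le\int\sum_i\ell(f,Z_i)\,d\rho+\frac{\mathrm{KL}(\rho\,\|\,\nu)}b.$$
Take expectations and use convexity. The learner $k^{-1}\sum_i\widehat f_i$ has risk at most the right side of (B.1) plus $(bk)^{-1}$ times the right side of (B.2). This bound is uniform over $\mathcal P$. ∎
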